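# Gaussian slabs lose a factor of two in posterior change point recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cappello, Madrid Padilla and Palacios (2021) put Gaussian spike and slab priors on the increments of a piecewise constant mean. Their recovery guarantee requires $\kappa^2\Delta$ to exceed a large multiple of $\log T$, where $\kappa$ is the smallest jump in noise units, $\Delta$ the smallest spacing and $T$ the sample size. We find the exact constants for Gaussian noise of known variance, an arbitrary bounded number of change points, and $\Delta\le T^\beta$ with $\beta<1$. Below $4\log(T/\Delta)$ there are signals on which the posterior fails for every choice of hyperparameters, even if it is told the number of change points. With a point mass spike and suitable tuning, any constant above 4 suffices. We then construct a slab that vanishes like the square root of the jump. Its posterior succeeds at any constant above 2, the information-theoretic limit, without knowledge of $\kappa$ or $\Delta$, and its localization error is $O_P(\kappa^{-2})$. For symmetric i.i.d. increments with a point mass spike of weight at least one half, we show that reaching 2 at all polynomial spacings forces this square-root law, in integrated form and up to factors $T^{o(1)}$.

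**Keywords**: Lower bound, sharp constant, non-local prior, adaptation

## 1 Introduction

Consider the model

$$Y_t=f_t+\epsilon_t,\qquad 1\le t\le T, \tag{1}$$

where the errors are independent $N(0,\sigma^2)$ and $f$ is piecewise constant with an unknown number $K$ of change points. We take $\sigma$ as known and rescale it to one. Let $\kappa$ be the smallest jump and $\Delta$ the length of the shortest segment. If $T/\Delta\to\infty$ and $\kappa^2\Delta\le c\log(T/\Delta)$ with $c<2$, no test consistently separates $f=0$ from a bump of height $\kappa$ and length $\Delta$ at an unknown position (Dümbgen and Spokoiny, 2001; Chan and Walther, 2013). No method can therefore recover the change points of all signals below the constant 2.

On the frequentist side, Frick et al. (2014) and Verzelen et al. (2023) attain the order $\log(T/\Delta)$ with larger or unspecified constants. The latter also obtain the optimal localization error $O_P(\kappa^{-2})$. The best constants that we know are those of Jang and Walther (2024); see also Davis and Walther (2026). For a change point with both neighbours at distance $\Delta$, the detection condition of Jang and Walther reads $\kappa^2\Delta>4\log(T/\Delta)$ to first order. It is sharp in their setting, which allows other change points to be undetectable.

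On the Bayesian side, Lian (2008) and Liu et al. (2017) study posterior concentration for piecewise constant signals, and Berlind et al. (2025) localize a single change point up to a logarithmic factor. The non-local priors of Johnson and Rossell (2010), whose densities vanish at zero, were applied to change points by Jiang et al. (2018) and Konrad et al. (2026). To our knowledge, these works do not determine the signal-to-noise constant of a posterior with several change points.

Our starting point is Cappello et al. (2021), who place the shrinking and diffusing prior of Narisetty and He (2014) on the increments of $f$. Their Theorem 1 concerns a posterior mode computed from data binned at a width that depends on $\kappa$. For bounded $K$, it states a localization error of order $\kappa^{-2}\log T$ when $\kappa^2\Delta\ge c_1\log T$ with $c_1$ large. We ask how far this condition can be weakened, first by tuning the prior and then by changing its slab.

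We obtain three answers, all for a bounded number of change points and $\Delta\le T^\beta$, $\beta<1$.

$(i)$ For every $c<4$ there is a signal with $\kappa^2\Delta=c\log(T/\Delta)$ whose change points the Gaussian spike and slab posterior fails to locate. This holds for all hyperparameters, with or without binning, and even when $K$ is known.

$(ii)$ With a point mass spike, a slab proportional to $|\theta|^a$ near zero attains the constant $4(1-a)$ for $0\le a\le1/2$. Thus 4 is exact for the Gaussian slab, and the square-root slab attains the limit 2. For equally spaced change points this is half of what the guarantee of Jang and Walther requires, under the additional assumption that every change point is strong. The factor $\log T$ also disappears from the localization error.

$(iii)$ Among symmetric i.i.d. increment priors with a point mass spike of weight at least one half, every unimodal slab needs at least 4. A slab that attains 2 at all polynomial spacings must distribute its mass across polynomial scales as the square-root slab does.

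Some ingredients are known. Chan and Walther (2013) showed that averaging likelihood ratios adapts to the scale of a bump. The segment length factors in our marginal likelihoods appear in Zhang and Siegmund (2007). We treat the numerator and denominator of the posterior separately, as in Ghosal et al. (2000), and use the usual local CUSUM contrasts.

Section 2 defines the priors, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Method

We call $z\in\{1,\ldots,T-1\}$ a change point if $f_{z+1}\ne f_z$. Let $\eta_1<\dots<\eta_K$ be the change points, with $\eta_0=0$ and $\eta_{K+1}=T$. Let $\mu_k^*$ be the value of $f$ on $(\eta_k,\eta_{k+1}]$, and put

$$n_k=\eta_{k+1}-\eta_k,\qquad \kappa_k=|\mu_k^*-\mu_{k-1}^*|,\qquad \Delta_k=\min(n_{k-1},n_k).$$

A candidate signal is written $h=\sum_{z=0}^{T-1}\theta_zx_z$, where $x_z=(1\{t>z\})_{t\le T}$. The *basad.cp* prior of Cappello et al. takes independent coefficients

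$$\theta_z\sim(1-q)N(0,\tau_0^2)+qN(0,\tau_1^2),\qquad 0\le z<T, \tag{2}$$

and we allow any $0\le\tau_0<\tau_1$. We also consider a point mass spike with a general slab $G$:

$$\theta_0\sim N(0,\tau^2),\qquad \theta_z\sim(1-q)\delta_0+qG,\quad 1\le z<T, \tag{3}$$

again independently. The pair $(q,G)$ is determined by the odds measure $\nu=\frac{q}{1-q}G$. Signals and hyperparameters may depend on $T$.

Under either prior, $Z=\{z_1<z_2<\cdots\}$ is the set of indices $z\ge1$ assigned to the slab. We say that $Z$ *recovers* $f$ if $|Z|=K$ and $|z_k-\eta_k|\le\Delta_k/4$ for all $k$. The *posterior recovers* $f$ if $\Pi(Z\text{ recovers }f\mid Y)\to1$ in probability.

The *power slab* with exponent $a\ge0$ is given by

$$\nu(d\theta)=\omega\,\psi(\theta)\,e^{-\theta^2/(2\tau^2)}d\theta,\qquad \psi(\theta)=\min(|\theta|,1)^a,\qquad\tau\ge1. \tag{4}$$

For $a\le1/2$ we propose

$$\omega=T^{-(1-a)/2}e^{-b},\qquad b=(\log\log T)^2. \tag{5}$$

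The case $a=0$ is prior (2) with $\tau_0=0$ and with $\theta_0$ assigned to the slab. The case $a=1/2$ is the *square-root slab*.

An informal count, not used in the proofs, explains these choices. A jump of size $\Delta^{-1/2}$ can move over about $\Delta$ positions at little cost in likelihood, so its total prior odds are about $\omega\Delta^{(1-a)/2}$. At $\Delta=T$ such jumps are invisible, and excluding them requires $\omega\ll T^{-(1-a)/2}$. In a long alternating run, fitting a change point gains only $\kappa^2\Delta/8$ in log-likelihood. The gain and the odds balance at $\kappa^2\Delta=4(1-a)\log(T/\Delta)$. Raising $a$ helps until $a=1/2$, where invisible pairs of opposite jumps begin to require $\omega\ll T^{-1/4}$.

## 3 Theory

### 3.1 A lower bound for Gaussian spikes and slabs

For $K\ge3$, the *comb* has change points $\eta_k=\lfloor T/4\rfloor+k\Delta$ and vanishes outside $(\eta_1,\eta_K]$. Its $K-1$ inner levels alternate in sign. The first and last have absolute value $\kappa$, and the others have absolute value $\kappa/2$. Its smallest jump is $\kappa$, and

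$$\|f\|^2=(K+5)\kappa^2\Delta/4. \tag{6}$$

The *bump* has $K=2$, the same $\eta_k$, and inner level $\kappa$. A comb or bump has *strength* $c$ if $\kappa^2\Delta=c\log(T/\Delta)$. Every recovering set lies in $J=(\eta_1-\Delta,\eta_K+\Delta]$. Put $H=\min(T,\tau_0^{-1},\tau_0^{-2})$.

**Theorem 1.** *Fix $c<4$ and $K\ge3$ with $c(K+5)<4K$. Let $\tau_0\ge0$ be any deterministic sequence. Let $f$ be a comb with $\log(T/\Delta)/\log\log T\to\infty$ and*

$$\kappa^2\Delta\le c\Lambda,\qquad\Lambda=\log\frac T\Delta+\log\frac{T}{\max(\Delta,H)}.$$

*Then, under prior (2),*

$$\sup_{0<q<1,\ \tau_1>\tau_0}\Pi\big(Z\subset J\ \big|\ |Z|=K,\,Y\big)\to0\quad\text{in probability.}$$

*The same holds conditionally on the assignment of $\theta_0$. If $\kappa^2\Delta\le c\log(T/\Delta)$, it also holds for normalized sums of the data over equal bins of any deterministic width, with $J$ replaced by the bins that meet it.*

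The second term of $\Lambda$ is nonnegative, so the theorem covers the comb of strength $c$ whatever the spike. A wider spike only raises the bound: for $\tau_0^2=1/T$ and $\Delta\le\sqrt T$, the threshold is at least $4\log(T/\Delta)+2\log T$. The supremum covers hyperpriors and empirical Bayes choices of $q$ and $\tau_1$. The conditioning covers any prior on the number of change points.

Theorem 1 concerns the posterior distribution, whose concentration is the basis of the argument of Cappello et al. The mode has a separate lower bound.

**Proposition 2.** *Use prior (3) with $G=N(0,\tau^2)$ and deterministic $q$ and $\tau\to\infty$. Let $\widehat Z$ maximize $\Pi(Z\mid Y)$, and suppose that $P(\widehat Z=\emptyset)\to1$ when $f=0$. Fix $c$ and $K$ as in Theorem 1. If $f$ is a comb with $\Delta=o(T)$ and $\kappa^2\Delta\le c(\frac12\log T+\log\Delta)$, then $P(\widehat Z\text{ recovers }f)\to0$.*

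The unbinned mode therefore needs $2\log(T/\Delta)+6\log\Delta$ to first order.

### 3.2 Recovery and localization with power slabs

**Assumption 1.** For fixed $a\in[0,1/2]$, $\delta>0$ and $K_0$, we have $0\le K\le K_0$, $\max_t|f_t|\le\tau$, and

$$\kappa_k^2\Delta_k\ge\{4(1-a)+\delta\}\log(T/\Delta_k)+9b,\qquad k=1,\ldots,K. \tag{7}$$

Condition (7) is local, so one signal may combine large nearby jumps with small distant ones. It holds for large $T$ if $\Delta\le T^\beta$ with $\beta<1$ and $\kappa^2\Delta\ge c\log(T/\Delta)$ with $c>4(1-a)$. The scale $\tau$ may grow arbitrarily fast.

**Theorem 3.** *Use the prior (3)–(5) and let Assumption 1 hold. For every $M_T\to\infty$,*

$$\Pi\Big(|Z|=K,\ \ |z_k-\eta_k|\le M_T/\kappa_k^2\ \text{ for all }k\ \Big|\ Y\Big)\to1\quad\text{in probability.}$$

Taking $M_T=b$ shows that the posterior recovers $f$. At $a=0$ the theorem matches Theorem 1. At $a=1/2$ it matches the lower bound for all methods quoted in Section 1. The prior does not involve $K_0$, $\kappa$ or $\Delta$, and it imposes neither a minimum segment length nor a cap on $|Z|$.

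### 3.3 Necessity of the square root

**Theorem 4.** *Use prior (3) with deterministic $\tau$, $q\le1/2$ and symmetric $G$. Suppose that the posterior recovers $f=0$.*

*(a) Uniformly in $T^{-1/2}\le y\le1$, we have $\nu([-y,y])=o(T^{-1/4}y^{3/2})$.*

*(b) Fix $\beta\in(0,1)$ and $c>0$, and let $\Delta=\lceil T^\beta\rceil$. If the posterior recovers the comb of strength $c$ for every fixed $K\ge3$, then*

$$\nu([-y,y])\ge T^{-\beta-(1-\beta)c/8-o(1)}\qquad\text{at }y=T^{-\beta/2}\log T.$$

*(c) If the hypothesis of (b) holds for all $\beta\in(0,1)$ and all $c>2$, then for every $\beta\in(0,1)$,*

$$\nu([-y,y])=T^{-1/4+o(1)}y^{3/2}\qquad\text{at }y=T^{-\beta/2}.$$

No density is assumed for $G$. By Theorem 3, the square-root slab with $\tau\le T^{1/4}$ satisfies all the hypotheses of (c).

**Corollary 5.** *Under the hypotheses of Theorem 4(b), the following hold.*

*(a) If $G$ has a density that is nonincreasing in $|\theta|$, then $c\ge4$. If recovery of the combs is replaced by recovery of the bump of strength $c$, then $c\ge3$.*

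*(b) If $\nu$ has the form (4), with fixed $a\ge0$ and any $\omega$, then*

$$c\ge2+(2-4a)_++(4a-2)_+\frac{\beta}{1-\beta}.$$

Laplace and Cauchy slabs thus do no better than the Gaussian, and a loss appears with only two change points. Part (b) shows that the constant in Theorem 3 is exact for every $a\in[0,1/2]$. It also shows that $a=1/2$ is the only exponent that reaches 2 at even one polynomial spacing. In particular, the exponent $a=2$ of moment priors is too large.

## 4 Discussion

In the setting studied here, tuning the Gaussian prior brings the posterior's threshold down to $4\log(T/\Delta)$ and no further. Changing the slab near zero brings it down to $2\log(T/\Delta)$. The difference is equivalent to doubling the number of observations at every time point.

The results are asymptotic, and we make no claim about finite samples or computing time. They do not cover a diverging number of change points or non-Gaussian errors. The lower bounds do not cover the misspecified *solo.cp* procedure of Cappello et al., the mode computed from binned data, or estimators obtained by post-processing the posterior.

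## A Notation for proofs

Write $L=\log T$. Inequalities hold for large $T$, and $C$ denotes constants that depend only on the fixed parameters of the statement. A quantity is *negligible* if it is $O(T^{-N})$ for every $N$. The subscripts in $\mathbb E_f$ and $\mathbb E_0$ give the true mean.

We identify $u\in\mathbb R^T$ with the function equal to $u_t$ on $(t-1,t]$. We take $\epsilon_t=B(t)-B(t-1)$ for a standard Brownian motion $B$. If $u$ takes two values that differ by $\theta$, on sets of lengths $d$ and $d'$, then

$$\min_\mu\|u-\mu x_0\|^2\ge\theta^2\frac{dd'}{d+d'}. \tag{8}$$

Let $X$ have columns $x_0,\ldots,x_{T-1}$, and let $X_A$ keep the columns in $A$. Put $\Sigma=I+\tau_0^2XX^\top$ under prior (2), and $\Sigma=I+\tau^2x_0x_0^\top$ under prior (3). Define

$$\langle u,w\rangle_*=u^\top\Sigma^{-1}w,\qquad \Gamma_A=X_A^\top\Sigma^{-1}X_A,\qquad Q_A=\sup_{0\ne u\in\operatorname{span}(X_A)}\frac{\langle Y,u\rangle_*^2}{\|u\|_*^2}.$$

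Since $\Sigma\succeq I$, we have $\|\Sigma^{-1}u\|\le\|u\|_*\le\|u\|$. Under (3), also $\|u\|_*\ge\min_\mu\|u-\mu x_0\|$. Gaussian integration gives the density ratio of $N(0,\Sigma+vX_AX_A^\top)$ to $N(0,\Sigma)$ as

$$\mathrm{BF}(A)=\det(I+v\Gamma_A)^{-1/2}\exp\max_\theta\Big\{\langle Y,X_A\theta\rangle_*-\frac{\|X_A\theta\|_*^2}{2}-\frac{\|\theta\|^2}{2v}\Big\}. \tag{9}$$

The maximum lies between $0$ and $Q_A/2$.

## B Auxiliary lemmas for the lower bounds

**Lemma 6.** *If $0\le\phi(Y)\le1$ and $t\ge0$, then $\mathbb E_f\phi\le P(N(0,1)>t)+e^{\|f\|^2/2+t\|f\|}\mathbb E_0\phi$.*

*Proof.* Under $P_f$, $\log(dP_f/dP_0)=\|f\|^2/2+\|f\|\xi$ with $\xi$ standard normal. Split according to whether $\xi>t$. ∎

**Lemma 7.** *Fix $p$ and let $f=0$. Then $P(\max_{|A|\le p}Q_A>L^2/64)$ is negligible, and $\mathbb E_0e^{\min(Q_A,L^2)/2}\le CL^p$ for $|A|\le p$.*

*Proof.* $Q_A$ is the squared norm of a projection of $\Sigma^{-1/2}\epsilon$ of rank at most $p$, so it is stochastically dominated by $\chi_p^2$. A union bound gives the bound $CT^pe^{-L^2/256}$ for the probability. Integration against the $\chi^2_p$ density gives the second claim. ∎

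**Lemma 8.** *Under prior (2), $\|x_z\|_*^2\le2H$. If $u$ has a unit jump at $z$ and is constant on the $d$ points on either side of $z$, then $\|u\|_*^2\ge\min(d,H)/8$.*

*Proof.* The case $\tau_0=0$ is immediate from (8). Otherwise

$$\|x_z\|_*^2=\min_\theta\{\|x_z-X\theta\|^2+\tau_0^{-2}\|\theta\|^2\}.$$

Taking $\theta=0$ gives the bound $T$, and taking $X\theta=x_z$ gives $\tau_0^{-2}$. A linear ramp of $m=\lceil1/\tau_0\rceil$ steps, cut off at $T$, gives $m-1+\tau_0^{-2}/m\le2/\tau_0$.

For the second claim take $w=1_{(z,z+m]}-1_{(z-m,z]}$ with $1\le m\le d$. Then $|u^\top w|=m$ and $w^\top\Sigma w\le2m+2\tau_0^2m^3$. By Cauchy–Schwarz, $\|u\|_*^2\ge m/(2+2\tau_0^2m^2)$. Choose $m=1$ if $\tau_0\ge1$, and $m=\min(d,\lfloor1/\tau_0\rfloor)$ otherwise. ∎

## C Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* It suffices to condition on each of the two assignments of $\theta_0$. Put $v=\tau_1^2-\tau_0^2$. If $\theta_0$ is in the slab, set $A=Z\cup\{0\}$ and $\lambda=1+v\|x_0\|_*^2$. Otherwise set $A=Z$ and $\lambda=1$. Given $|Z|=K$, the posterior is proportional to $\mathrm{BF}(A)$. By (9), Hadamard's inequality and Lemma 8, each of the $\binom{T-1}K$ sets satisfies

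$$\mathrm{BF}(A)\ge\lambda^{-1/2}(1+2vH)^{-K/2}.$$

Now let $Z\subset J$. Put $d_k=z_k-z_{k-1}$, where $z_0$ is the left endpoint of $J$. Factor $\det(I+v\Gamma_A)$ into successive Schur complements from left to right. The factor for $z_k$ is the minimum of $\|\theta\|^2+v\|X\theta\|_*^2$ over $\theta$ supported on $A\cap[0,z_k]$ with $\theta_{z_k}=1$. Since $J\subset(0,T/2]$, Lemma 8 applies to $X\theta$ with $d=d_k$. Hence

$$\mathrm{BF}(A)\le\lambda^{-1/2}e^{Q_{Z\cup\{0\}}/2}\prod_{k=1}^K\{1+v\min(d_k,H)/8\}^{-1/2}.$$

Let $\phi$ be the supremum in the theorem. Dividing the two bounds gives

$$\phi\le\binom{T-1}{K}^{-1}\sum_{Z\subset J,\,|Z|=K}e^{Q_{Z\cup\{0\}}/2}\prod_{k=1}^K4\max(1,H/d_k)^{1/2},$$

because the right side involves neither $q$ nor $\tau_1$. Moreover,

$$\sum_{d=1}^{|J|}\max(1,H/d)^{1/2}\le3\{|J|\max(|J|,H)\}^{1/2}.$$

Lemma 7 now yields, after absorbing a negligible term,

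$$\mathbb E_0\phi\le CL^{K+1}\Big(\frac{|J|\max(|J|,H)}{T^2}\Big)^{K/2}\le CL^{K+1}e^{-K\Lambda/2}. \tag{10}$$

By (6), $\|f\|^2\le c(K+5)\Lambda/4$, where $c(K+5)/4<K$. Since $\Lambda/\log L\to\infty$, Lemma 6 with $t=\Lambda^{1/4}$ gives $\mathbb E_f\phi\to0$.

Finally, data in $m$ equal bins follow (1) with a mean of norm at most $\|f\|$. Let $\tilde J$ be the bins that meet $J$. If $|\tilde J|<K$ there is nothing to prove. Otherwise $J$ contains a whole bin, so $|\tilde J|/m\le3|J|/T$. The proof of (10), with $m$ observations and the same truncation level $L$, gives $\mathbb E_0\phi\le CL^{K+1}(\Delta/T)^{K/2}$. Lemma 6 applies as before. ∎

*Proof of Proposition 2.* With $\rho=q/(1-q)$ and $v=\tau^2$, the posterior odds of $Z$ against $\emptyset$ are $\rho^{|Z|}\mathrm{BF}(Z)$.

First let $f=0$. The vector $\tilde Y=\Sigma^{-1}Y$ differs from $Y$ by a constant of order $O_P(T^{-1/2})$. With probability tending to one, some $1<t<T$ therefore has $\tilde Y_t^2\ge(2-o(1))L$. Take $A=\{t-1,t\}$ and $\theta=(\tilde Y_t,-\tilde Y_t)$ in (9). The exponent is at least $\tilde Y_t^2(1/2-1/v)$, and

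$$\det(I+v\Gamma_A)\le\det(I+vX_A^\top X_A)\le4v^2T.$$

Since the mode is empty with probability tending to one, it follows that $\rho^2/v\le T^{-1/2+o(1)}$.

Now let $f$ be the comb and let $Z$ recover it. All segments of $Z$ have length at least $\Delta/2$. Schur complements and (8) give $\det(I+v\Gamma_Z)\ge(v\Delta/4)^K$.

Let $P_Z$ be the orthogonal projection onto vectors constant on the segments of $Z$. For $u\in\operatorname{span}(X_Z)$, the vector $\Sigma^{-1}u$ is of this form, so $Q_Z^{1/2}\le\|f\|+\|P_Z\epsilon\|$. The $k$th segment has length at least $n_k/2$ and lies in a fixed interval of length $3n_k/2$. Brownian scaling thus gives $\|P_Z\epsilon\|=O_P(1)$ uniformly over recovering sets. Their odds against $\emptyset$ are at most

$$\{4T^{-1/2+o(1)}/\Delta\}^{K/2}\exp\{(\|f\|+O_P(1))^2/2\},$$

which tends to zero by (6). ∎

## D Auxiliary lemmas for the proof of Theorem 3

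Let $Z$ have segments $I_0,\ldots,I_{|Z|}$, and let $h=\mu_j$ on $I_j$. The posterior of $Z$ is proportional to

$$\pi(Z)=\omega^{|Z|}\int\mathcal L(h)\,\varphi(\mu)\prod_{j\ge1}\psi(\mu_j-\mu_{j-1})\,d\mu,$$

where

$$\mathcal L(h)=\exp\Big\{\int(h-f)\,dB-\frac{\|h-f\|^2}{2}\Big\},\qquad \varphi(\mu)=\exp\Big\{-\frac{\mu_0^2+\sum_{j\ge1}(\mu_j-\mu_{j-1})^2}{2\tau^2}\Big\}\le1.$$

Put $S_k=\kappa_k^2\Delta_k$, which tends to infinity by (7). Put $r_k=\max(1,\kappa_k^{-2})$, so that $\psi(\kappa_k)=r_k^{-a/2}$, and define

$$D=\prod_{k=1}^K\omega r_k^{1-a/2}\prod_{k=0}^Kn_k^{-1/2}.$$

When $|Z|=K$, write $\alpha_k=\sqrt{n_k}(\mu_k-\mu_k^*)$. Then

$$h-f=\sum_{k=0}^K\frac{\alpha_k}{\sqrt{n_k}}1_{I_k}+\sum_{k=1}^K(\mu_k^*-\mu_{k-1}^*)(x_{z_k}-x_{\eta_k}). \tag{11}$$

**Lemma 9.** $D/\sum_Z\pi(Z)=O_P(1)$.

*Proof.* Restrict to $|Z|=K$, $|z_k-\eta_k|\le\kappa_k^{-2}$ and $|\alpha_k|\le1$. There are at least $r_k$ choices of $z_k$. Since $S_k\to\infty$, these choices are automatically ordered, and the $k$th jump of $h$ has size at least $\kappa_k/2$. Also $\varphi\ge1/C$, because $|\mu_k|\le2\tau$.

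Without the factor $\mathcal L$, this region therefore has weight at least $D/C$. On it, (11) gives $\|h-f\|\le C$. By Jensen's inequality,

$$\sum_Z\pi(Z)\ge (D/C)\exp\int(\bar h-f)\,dB,$$

where the weighted average $\bar h$ is deterministic and $\|\bar h-f\|\le C$. ∎

**Windows.** Fix $\gamma>0$ so small that (7) implies

$$(1-4\gamma)\frac{S_k}8\ge\frac{1-a}2\log\frac T{\Delta_k}+1.1\,b. \tag{12}$$

Define disjoint real intervals $W_k=(\eta_k-l_k,\eta_k+l_k')$ by

$$l_k=\tfrac{1-\gamma}2\min(n_{k-1},\Delta_k/\gamma),\qquad l'_k=\tfrac{1-\gamma}2\min(n_k,\Delta_k/\gamma).$$

Let $e_k$ be supported on $W_k$ and constant on each side of $\eta_k$, with integral zero and norm one. Choose its sign so that

$$E_k:=\langle f,e_k\rangle=\kappa_k\{l_kl_k'/(l_k+l_k')\}^{1/2}.$$

With $R_k=\max(n_{k-1},n_k)/\Delta_k$, we have

$$E_k^2\ge(1-\gamma)S_k/4\ \text{ always},\qquad E_k^2\ge(1-\gamma)^2S_k/2\ \text{ if }R_k\ge1/\gamma. \tag{13}$$

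The *missed set* of $Z$ is $\mathcal M=\{k:Z\cap W_k=\emptyset\}$. For $k\notin\mathcal M$, let $\zeta_k$ be the point of $Z\cap W_k$ closest to $\eta_k$, with ties broken to the left, and put $t_k=|\zeta_k-\eta_k|$. Since $\gamma t_k\le\min(l_k,l_k')$, the function $h$ is constant on $(\eta_k-\gamma t_k,\eta_k+\gamma t_k)\subset W_k$. Applying (8) on this interval,

$$\|(h-f)1_{W_k}\|^2\ge\gamma\kappa_k^2t_k/2. \tag{14}$$

For $z\in Z$ define

$$g_Z(z)=\max\big\{1,\ \operatorname{dist}\big(z,(Z\setminus\{z\})\cup\{\eta_0,\ldots,\eta_{K+1}\}\big)\big\},$$

and put

$$F(Z)=\prod_j|I_j|^{-1/2}\prod_{z\in Z}g_Z(z)^{-a/2},\qquad p_k=\max\{e^{-(1-\gamma)E_k^2/2},T^{-2}\}.$$

Let $\mathcal E$ be the event that $|B(t)-B(s)|\le3\sqrt{(t-s)L}$ for all integers $0\le s<t\le T$, and that $|\int e_k\,dB|\le\gamma E_k/2$ for all $k$. Gaussian tail bounds give $P(\mathcal E)\to1$.

**Lemma 10.** *For every $Z$, with $C$ independent of $Z$,*

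$$\mathbb E[\pi(Z)1_{\mathcal E}]\le(CL^2)^{|Z|+1}\omega^{|Z|}F(Z)\prod_{k\notin\mathcal M}e^{-\gamma\kappa_k^2t_k/(4L^2)}\prod_{k\in\mathcal M}p_k.$$

*Proof.* Fix $\mu$ and put $d_j=\|(h-f)1_{I_j}\|$. Call $I_j$ *far* if $d_j>L$ and *near* otherwise. The ratio $\mathcal L(h)$ is a product over segments.

On a far segment, $h-f$ has at most $K+1$ constant pieces. On $\mathcal E$, its integral against $dB$ is at most $3\sqrt{(K+1)L}\,d_j\le d_j^2/4$. The factor of this segment is then at most $e^{-d_j^2/4}\le T^{-2K}e^{-d_j^2/L^2}$.

Let $u$ be the restriction of $h-f$ to the near segments. Each missed window lies within one segment. Let $\mathcal M'$ index those in near segments. For $k\in\mathcal M'$ we have $\langle h,e_k\rangle=0$, so $u=u'-\sum_{k\in\mathcal M'}E_ke_k$ is an orthogonal decomposition. On $\mathcal E$, the near segments contribute at most

$$\exp\Big\{\int u'\,dB-\frac{\|u'\|^2}2\Big\}\prod_{k\in\mathcal M'}p_k,$$

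and the exponential has mean one. The factors $T^{-2K}$ supply the remaining $p_k$, and each near segment satisfies $1\le e^{1-d_j^2/L^2}$. Therefore

$$\mathbb E[\mathcal L(h)1_{\mathcal E}]\le e^{|Z|+1}e^{-\|h-f\|^2/L^2}\prod_{k\in\mathcal M}p_k. \tag{15}$$

If $z_j$ is not a true change point, $h-f$ has the same jump there as $h$ and is constant over length $g_Z(z_j)$ on both sides. Thus $|\mu_j-\mu_{j-1}|\le(d_{j-1}+d_j)g_Z(z_j)^{-1/2}$. If $z_j$ is a true change point, then $g_Z(z_j)=1$ and $\psi\le1$. Since $a\le1/2$, in both cases

$$\psi(\mu_j-\mu_{j-1})\le(1+d_{j-1})^{1/2}(1+d_j)^{1/2}g_Z(z_j)^{-a/2}.$$

Split $e^{-\|h-f\|^2/L^2}$ in (15) into two equal factors, and bound one by (14). The other leaves a product of the integrals

$$\int(1+d_j)e^{-d_j^2/(2L^2)}d\mu_j\le CL\int e^{-d_j^2/(4L^2)}d\mu_j\le CL^2|I_j|^{-1/2}.$$

The last step uses $d_j^2\ge|I_j|(\mu_j-\bar f_j)^2$, where $\bar f_j$ is the mean of $f$ on $I_j$. ∎

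The next lemma controls any number of extra change points.

**Lemma 11.** *If $|Z_0|\le K$ and $s\ge0$, then*

$$\sum_{Z\supset Z_0,\ |Z\setminus Z_0|=s}\omega^sF(Z)\le2^{2K+1}(12Le^{-b})^sF(Z_0).$$

*Proof.* Insert a point $z$ into an arbitrary set $Z$. It cuts a segment into pieces of lengths $m_1\le m_2$, which multiplies the first product in $F$ by at most $(2/m_1)^{1/2}$. Put $g=g_{Z\cup\{z\}}(z)$, so that $g\le m_1$.

Among the old points, only the endpoints of the cut segment can have a new value of $g_Z$. The value decreases by a factor of at most $T/m_1$ at the nearer endpoint and at most 2 at the other. Since $a\le1/2$ and $g\le T$,

$$\frac{F(Z\cup\{z\})}{F(Z)}\le2T^{a/2}g^{-1/2-a}\le\frac{2T^{(1-a)/2}}g.$$

Comparison with harmonic sums around the points of $Z\cup\{\eta_0,\ldots,\eta_{K+1}\}$ gives $\sum_z1/g\le3L(|Z|+K+2)$. By (5),

$$\omega\sum_{z\notin Z}F(Z\cup\{z\})\le6Le^{-b}(|Z|+K+2)F(Z).$$

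Iterate $s$ times. Each final set arises in $s!$ orders, so the sum in the lemma is at most $(6Le^{-b})^s\binom{2K+1+s}{s}F(Z_0)$. Finally, $\binom{2K+1+s}{s}\le2^{2K+1+s}$. ∎

## E Proof of Theorem 3

**Step 1: summation over sets with a given missed set.** Fix $\mathcal M$ and let $Z_0=\{\zeta_k:k\notin\mathcal M\}$. Treat $0$ and $K+1$ as unmissed indices, with $\zeta_0=0$ and $\zeta_{K+1}=T$. For consecutive unmissed indices $i<j$, the choice of windows gives $\zeta_j-\zeta_i\ge\gamma(\eta_j-\eta_i)$. Since $t_k\le\Delta_k/\gamma$, it follows that $g_{Z_0}(\zeta_k)\ge\gamma^2\max(1,t_k)$. Moreover,

$$(\eta_j-\eta_i)^{-1/2}\le(n_in_{j-1})^{-1/4}=\prod_{k=i}^{j-1}n_k^{-1/2}\prod_{k=i+1}^{j-1}(n_{k-1}n_k)^{1/4}.$$

Combining these facts,

$$F(Z_0)\le C\prod_{k=0}^Kn_k^{-1/2}\prod_{k\in\mathcal M}(n_{k-1}n_k)^{1/4}\prod_{k\notin\mathcal M}\max(1,t_k)^{-a/2}.$$

The sum over each $\zeta_k$ is bounded by an integral comparison:

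$$\sum_{t\in\mathbb Z}\max(1,|t|)^{-a/2}e^{-\gamma\kappa_k^2|t|/(4L^2)}\le CL^2r_k^{1-a/2}.$$

Let $\pi(\mathcal M,s)$ be the total weight of the sets $Z$ with missed set $\mathcal M$ and $|Z\setminus Z_0|=s$. Lemmas 10 and 11 give

$$\mathbb E[\pi(\mathcal M,s)1_{\mathcal E}]\le CL^{4K+2}D\,(CL^3e^{-b})^s\prod_{k\in\mathcal M}P_k,\qquad P_k=\frac{p_k(n_{k-1}n_k)^{1/4}}{\omega r_k^{1-a/2}}. \tag{16}$$

**Step 2: the cost of a miss.** We claim that $P_k\le e^{-b/10}$. If $p_k=T^{-2}$, then $P_k\le e^b/T$, which suffices. Otherwise, $r_k\ge\Delta_k/S_k$ gives

$$\log P_k\le\log S_k+b+\frac{1-a}2\log\frac T{\Delta_k}+\frac14\log R_k-\frac{1-\gamma}2E_k^2.$$

For large $T$ we have $\log S_k+\frac14\log(1/\gamma)\le\gamma S_k/4$. If $R_k<1/\gamma$, then (13) and (12) give

$$\log P_k\le b+\frac{1-a}2\log\frac T{\Delta_k}-(1-4\gamma)\frac{S_k}8\le-\frac b{10}.$$

If $R_k\ge1/\gamma$, use $R_k\le T/\Delta_k$, the inequality $1/4\le(1-a)/2$, and the second part of (13). Then

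$$\log P_k\le b+(1-a)\log\frac T{\Delta_k}-(1-4\gamma)\frac{S_k}4\le-b.$$

This proves the claim. The sum of (16) over all $(\mathcal M,s)\ne(\emptyset,0)$ is therefore at most $CL^{4K+5}e^{-b/10}D=o(D)$. By Markov's inequality and Lemma 9, the posterior concentrates on sets with $|Z|=K$ and $z_k\in W_k$ for every $k$.

**Step 3: localization.** For such a set put $V=\sum_k\alpha_k^2+\sum_k\kappa_k^2t_k$. The part of $(\eta_k,\eta_{k+1}]$ outside the windows has length at least $\gamma n_k$, and $h=\mu_k$ there. Together with (14), this gives $\|h-f\|^2\ge\gamma V/2$.

Let $U_k$ be the supremum of $n_k^{-1/2}|\int_{I_k}dB|$ over these sets. All the possible $I_k$ lie in a fixed interval of length $(1+1/\gamma)n_k$, so $U_k=O_P(1)$. Brownian scaling also gives

$$\sup_t\big\{\kappa_k|B(\eta_k+t)-B(\eta_k)|-\gamma\kappa_k^2|t|/8\big\}=O_P(1).$$

By (11) and $|\alpha_k|U_k\le\gamma\alpha_k^2/8+2U_k^2/\gamma$, we obtain

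$$\log\mathcal L(h)\le O_P(1)-\gamma V/8,$$

uniformly over these sets and over $\mu$. Since $S_k\ge1$, we also have

$$\psi(\mu_k-\mu_{k-1})\le r_k^{-a/2}(1+|\alpha_{k-1}|+|\alpha_k|).$$

Integrate over $\alpha$, whose Jacobian is $\prod_kn_k^{-1/2}$, and sum the geometric series in each $z_k$. The sets with $\kappa_k^2t_k>M_T$ for some $k$ have total weight at most $O_P(1)De^{-\gamma M_T/8}$. Lemma 9 completes the proof. ∎

## F Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* After $\theta_0$ is integrated out, the posterior odds of $Z$ against $\emptyset$ are

$$\int\exp\{\langle Y,u\rangle_*-\|u\|_*^2/2\}\,\nu^{\otimes|Z|}(d\theta),\qquad u=X_Z\theta. \tag{17}$$

(a) Take any sequence $y\in[T^{-1/2},1]$. Consider the configurations with $|Z|=2$ and

$$z_2-z_1\le y^{-2},\qquad|\theta_1|\le y,\qquad|\theta_1+\theta_2|\le T^{-1/2}.$$

They satisfy $\|u\|_*^2\le\|u\|^2\le2$. Let $N$ be their mass under counting measure times $\nu\otimes\nu$. By Jensen's inequality, their total odds are at least $N\exp(\langle Y,\bar u\rangle_*-1)$ for a deterministic $\bar u$. When $f=0$, this is at least $N/e$ with probability at least $1/2$. Recovery of $f=0$ thus forces $N\to0$.

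There are at least $Ty^{-2}/C$ admissible pairs of locations. Partition $[-y,y]$ into at most $3y\sqrt T$ intervals $A_i$ of length at most $T^{-1/2}$. Each product $A_i\times(-A_i)$ is admissible. Symmetry and Cauchy–Schwarz give

$$N\ge\frac{T}{Cy^2}\sum_i\nu(A_i)^2\ge\frac{\sqrt T}{Cy^3}\,\nu([-y,y])^2.$$

This proves (a).

(b) Let $f$ be a comb or bump of strength $c$, and put $\phi=\Pi(Z\text{ recovers }f\mid Y)$. Define

$$\Theta=\Big\{\theta\in\mathbb R^K:\ \max_k|\theta_k|\le T^{-\beta/2}L,\ \ \Big|\sum_k\theta_k\Big|\le2T^{-1/2}L\Big\}.$$

There are at most $\Delta^K$ recovering sets. Their segments have length at least $\Delta/2$, and their two outer segments have length at least $T/5$. By (8), $\theta\notin\Theta$ implies $\|u\|_*\ge L/2$. When $Q_Z\le L^2/64$, the integrand in (17) is then at most $e^{-L^2/16}$. For every $\theta$, its $P_0$-mean is at most one, because $\|\Sigma^{-1}u\|\le\|u\|_*$.

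Since $\nu(\mathbb R)\le1$, Lemma 7 shows that $\mathbb E_0\phi\le\Delta^K\nu^{\otimes K}(\Theta)$ up to a negligible term. If $\mathbb E_f\phi\to1$, then Lemma 6 with $t=0$ and $\|f\|^2=O(L)$ give

$$\Delta^K\nu^{\otimes K}(\Theta)\ge\tfrac14e^{-\|f\|^2/2}. \tag{18}$$

For the comb, take $K$th roots and use (6):

$$\nu([-y,y])\ge\tfrac12\Delta^{-1}(\Delta/T)^{c(K+5)/(8K)},\qquad y=T^{-\beta/2}L.$$

As $K$ is arbitrary, (b) follows.

(c) The upper bound is (a). For the lower bound, apply (b) with $\beta'>\beta$, so that $T^{-\beta'/2}L\le T^{-\beta/2}$. Let $\beta'\downarrow\beta$ and $c\downarrow2$. The exponent tends to $-1/4-3\beta/4$, as required. ∎

*Proof of Corollary 5.* (a) Theorem 4(a) gives $\nu([-T^{-1/2},T^{-1/2}])\le1/T$. By unimodality, every interval of length $2y\ge2T^{-1/2}$ has $\nu$-mass at most $yT^{-1/2}$. Theorem 4(b) then gives $\beta+(1-\beta)c/8\ge(1+\beta)/2$, that is, $c\ge4$.

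For the bump, the same interval bound gives $\Delta^2\nu^{\otimes2}(\Theta)\le CL^2(\Delta/T)^{3/2}$. The right side of (18) is $\frac14(\Delta/T)^{c/2}$, so $c\ge3$.

(b) For $y\le1$ we have $\nu([-y,y])\asymp\omega y^{1+a}$. Theorem 4(a) at $y=T^{-1/2}$ and $y=1$ gives $\omega\le T^{-\max(1-a,1/2)/2}$. Theorem 4(b) now implies

$$\beta+\frac{(1-\beta)c}8\ge\frac{\max(1-a,1/2)}2+\frac{\beta(1+a)}2,$$

which rearranges to the claim. ∎
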